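\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{\mathcal{E}}
\newcommand{\KL}{\mathrm{D_{KL}}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of the Mutual Information Bounds\\ for Transductive Learning and its Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the theorem of Tang and Liu that bounds the transductive generalization gap by the mutual information between the hypothesis and the random split. First, we show that the derivative of the relevant moment-generating function is an explicit multiple of the same function for a sample with two fewer points. This identity replaces the martingale, Hoeffding's lemma and the series estimate used in earlier proofs. Next, we deduce the theorem for all training and test sizes, with its constant lowered to $n/(n-1)$, where $n$ is the number of data points. For even $n$, this constant is optimal in the bound on the expected gap. Lastly, we apply the same estimate to PAC-Bayesian bounds and to a conjectured sharpening of Serfling's inequality.
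\end{abstract}

\section{Introduction}

A central task of learning theory is to explain why a model that fits its training data also predicts well on other data. In transductive learning \citep[Chapter~8]{Vapnik1998}, the points to be predicted are known in advance. The learner sees the features of $n$ fixed data points and the labels of $m$ of them, chosen uniformly at random, and is evaluated on the other $u=n-m$. Node classification on a fixed graph is a typical example.

For this setting, \citet[Theorem~1]{Tang2024} bound the mean and the second moment of the generalization gap by the information that the hypothesis carries about the split. The difficulty lies in a sub-Gaussian estimate for sampling without replacement. They obtain it from a Doob martingale whose increments are bounded by coupling and counting permutations. The shortest earlier route that we know uses the martingale of \citet{Serfling1974} instead. Both routes reveal the sample one point at a time, apply Hoeffding's lemma to each increment, estimate the resulting series, and finally choose between revealing the training set and revealing the test set.

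In this paper, we differentiate the moment-generating function before making any estimate. In the extremal case the derivative factors exactly, and elementary bounds on the factors complete the argument. Our contributions are the following.
\begin{itemize}
\item We prove both inequalities of Tang and Liu, under the same assumptions and with smaller constants, without invoking any concentration inequality.
\item We show that our constant in the bound on the expected gap is optimal for even $n$, and optimal up to a factor $1-n^{-2}$ for odd $n$.
\item We deduce the tail inequality conjectured in \citet[Eq.~(1.4)]{Greene2017} and answer a question of \citet{Lee2026}.
\end{itemize}

Section~\ref{related} reviews earlier work and Section~\ref{prelim} fixes the setting. Section~\ref{main} states the results and compares the proofs, Section~\ref{appl} gives applications, and Section~\ref{concl} concludes. All proofs are in the appendix, where Appendices~\ref{app_lemma}--\ref{app_thm} contain the whole proof of the main theorem.

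\section{Related Work}\label{related}

\subsection{Information-theoretic Generalization Theory}
\citet{Russo2016} and \citet{Xu2017} turn a sub-Gaussian estimate for a fixed hypothesis into a mutual information bound by a change of measure. We use this step unchanged. For the second moment we use the standard device of writing $e^{x^2}$ as a Gaussian average of exponentials \citep[see][Theorem~2.6]{Wainwright2019}. \citet{Hellstrom2020} apply the resulting inequality to generalization, and so do \citet{Tang2024} in their information density bound.

\subsection{Concentration for Sampling without Replacement}
\citet{Hoeffding1963} compares sampling without replacement to independent sampling. \citet{Serfling1974} and \citet{Bardenet2015} gain a finite population correction through forward and reverse martingales. A compact recent version of this argument is Lemma~4 of \citet{Lee2026}, who use it to improve an inequality of \citet{Barber2024} for exchangeable variables.

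Our proof borrows two ideas. The first is the reduction to populations with two values, which goes back essentially to \citet{Kemperman1973} and is used by \citet{Greene2017} and \citet{Lee2026}. The second is to control the derivative of a moment-generating function by an identity of Stein type, as in \citet{Chatterjee2007} and \citet{Goldstein2014}. Our identity is an explicit instance of the zero bias transformation, which \citet{Goldstein1997} introduced and applied to simple random sampling. Chatterjee and Goldstein--I\c{s}lak compare the derivative with the function itself, which for sampling gives bounds of Bernstein type. We compare it with the function of a smaller population and use induction.

\subsection{Generalization Theory of Transductive Learning}
The constant in the theorem of Tang and Liu comes from the martingale inequalities for random splits of \citet{Yaniv2007} and \citet{Cortes2008}. The PAC-Bayesian bounds of \citet{Derbeko2004} and \citet{Begin2014} are based on hypergeometric probabilities. As \citet{Tang2024} observe, the approach of B\'egin et al.\ leads to a mutual information bound with an additional logarithmic term.

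\section{Preliminaries}\label{prelim}

\subsection{Notations}
Throughout, $m,u\geq1$ are integers, $n=m+u$ and $[n]=\{1,\ldots,n\}$. Logarithms are natural. For probability measures $Q\ll P$, we write $\KL(Q\|P)=\E_Q[\log(\mathrm{d}Q/\mathrm{d}P)]$. The mutual information is $I(W;Z)=\KL(P_{W,Z}\|P_WP_Z)$.

\subsection{Random Splitting Setting}
Fix data points $s_1,\ldots,s_n$, and let $Z=(Z_1,\ldots,Z_n)$ be a uniformly random permutation of $[n]$. The training indices form the uniformly random $m$-subset $T=\{Z_1,\ldots,Z_m\}$. A learning algorithm is a Markov kernel $P_{W|Z}$ with values in a parameter space $\mathcal{W}$. For a loss $\ell(w,s)$ that is measurable in $w$, the generalization gap is the test error minus the training error,
\[
\gap(w,Z)\triangleq\frac1u\sum_{i\notin T}\ell(w,s_i)-\frac1m\sum_{i\in T}\ell(w,s_i).
\]

\section{Main Results}\label{main}

\subsection{Mutual Information Bounds}
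Two kinds of dependence have to be handled. The hypothesis depends on the split, and a change of measure deals with this. The training points also depend on each other, which is the subject of Section~\ref{mgf_sec}. Together, the two steps give the following theorem.

\begin{theorem}\label{thm}
Let $B>0$. Assume that $0\leq\ell(w,s_i)\leq B$ for all $w\in\mathcal{W}$ and $i\in[n]$, and that $P_{W,Z}\ll P_WP_Z$. Then, with $C=n/(n-1)$,
\begin{align}
\big|\E_{W,Z}[\gap(W,Z)]\big|&\leq\sqrt{\frac{B^2C(m+u)\,I(W;Z)}{2mu}},\label{first}\\
\E_{W,Z}\big[\gap(W,Z)^2\big]&\leq\frac{B^2C(m+u)\big(I(W;Z)+\log\sqrt2\big)}{mu}.\label{second}
\end{align}
\end{theorem}

For comparison, we restate the original result.

\begin{theorem}[\citealp{Tang2024}, Theorem~1]\label{thm_tl}
Under the same assumptions, Eqs.~(\ref{first}) and (\ref{second}) hold with $\log3$ in place of $\log\sqrt2$ and with $C$ equal to
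\[
C_{m,u}\triangleq\frac{n}{n-1/2}\cdot\frac{\max(m,u)}{\max(m,u)-1/2}.
\]
\end{theorem}

The function $x/(x-1/2)$ decreases for $x>1/2$, and $\max(m,u)<n-1/2$. Hence
\[
C_{m,u}>\frac{n}{n-1/2}\cdot\frac{n-1/2}{n-1}=\frac{n}{n-1},
\]
so Theorem~\ref{thm} implies Theorem~\ref{thm_tl} for all $m,u\geq1$. The gain in $C$ is small for large samples, but almost nothing more can be gained.

\begin{proposition}\label{lower}
Fix $m,u\geq1$. If Eq.~(\ref{first}) holds with a constant $C$ for all data, losses and algorithms as in Theorem~\ref{thm}, then $C\geq n/(n-1)$ for even $n$, and $C\geq(n+1)/n$ for odd $n$.
\end{proposition}

\subsection{Moment-Generating Function of a Random Split}\label{mgf_sec}
The estimate behind Theorem~\ref{thm} is the following.

\begin{proposition}\label{mgf}
Let $a\in[-1,1]^n$ have mean $\mu=\frac1n\sum_ia_i$, let $T$ be a uniformly random $m$-subset of $[n]$, and let $D=\sum_{i\in T}(a_i-\mu)$ be its centered sum. Then, for all $t\in\mathbb{R}$,
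\[
M(t)\triangleq\E\big[e^{tD}\big]\leq e^{vt^2/2},\qquad\text{where }v\triangleq\frac{mu}{n-1}.
\]
\end{proposition}

By convexity, only vectors of signs need to be considered. Delete one entry $+1$ and one entry $-1$, and let $M_*$ be the corresponding function for splitting the remaining entries into $m-1$ training points and $u-1$ test points. Then
\begin{equation}\label{identity}
M'(t)=v\,(1-\mu^2)\,e^{\rho\mu t}\,\sinh(t)\,M_*(t),\qquad\rho\triangleq\frac{m-u}{n-2},
\end{equation}
where $\rho\triangleq0$ if $n=2$. The desired constant $v$ already stands in front, and by induction the other factors multiply to at most $te^{vt^2/2}$ for $t\geq0$. As an example, take $m=u=2$ and $a=(1,1,-1,-1)$. Then $M(t)=(2+\cosh2t)/3$ and $M_*(t)=\cosh t$, and Eq.~(\ref{identity}) reads $M'(t)=\frac43\sinh t\cosh t$.

We now compare this with the martingale proofs. The closed forms of \citet{Serfling1974} and \citet{Bardenet2015} give $C=1+1/\max(m,u)$. This exceeds $C_{m,u}$ whenever $m,u\geq3$, so quoting them does not prove Theorem~\ref{thm_tl}. To reach $C_{m,u}$, one constructs the martingale, bounds its increments, iterates the conditional form of Hoeffding's lemma, bounds $\sum_{k=u}^{n-1}k^{-2}$ by a telescoping sum, and passes to the complement if $m>u$. Our induction on Eq.~(\ref{identity}) replaces all of these steps. It treats $m$ and $u$ alike, and the only estimates of the exponential that it needs are $1-x\leq e^{-x}$ and $\sinh t\leq te^{t^2/6}$. Hoeffding's lemma for a finite population comes out as the case $m=1$. On the other hand, martingales also give maximal inequalities and handle nonlinear functions of the split. Our argument does neither, and Theorem~\ref{thm} needs neither.

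\section{Applications}\label{appl}

\subsection{Transductive PAC-Bayesian Bounds}
Proposition~\ref{mgf} also gives the high probability PAC-Bayesian bound of \citet[Section~4.3]{Tang2024}, with $n/(n-1)$ in place of $C_{m,u}$.

\begin{corollary}\label{pac}
Let the loss take values in $[0,B]$. Fix $\lambda>0$, $\delta\in(0,1)$ and a prior $P$ on $\mathcal{W}$ that does not depend on $Z$. With probability at least $1-\delta$, every probability measure $Q\ll P$ satisfies
\[
\E_{W\sim Q}[\gap(W,Z)]\leq\frac{\lambda B^2n^2}{8mu(n-1)}+\frac{\KL(Q\|P)+\log(1/\delta)}{\lambda}.
\]
\end{corollary}

\subsection{Sampling without Replacement}
Serfling's tail bound contains the factor $1-(m-1)/n$, whereas the variance contains the smaller factor $1-(m-1)/(n-1)$. \citet[Eq.~(1.4)]{Greene2017} record the conjecture that the smaller factor is valid in the tail bound as well. We know of no earlier proof of it.

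\begin{corollary}\label{tail}
Let $\bar X$ be the mean of $m<n$ draws without replacement from $c_1,\ldots,c_n\in[0,B]$, and let $\bar c=\frac1n\sum_ic_i$. For every $\varepsilon>0$,
\[
\mathbb{P}(\bar X-\bar c\geq\varepsilon)\leq\exp\Bigg\{-\frac{2m\varepsilon^2}{\big(1-\frac{m-1}{n-1}\big)B^2}\Bigg\}.
\]
\end{corollary}

Finally, let $C_n^\star$ be the least constant such that $\log\E\exp\{\sum_ib_iX_i\}\leq C_n^\star\|b\|_2^2/2$ for all exchangeable $X_1,\ldots,X_n\in[-1,1]$ and all $b\in\mathbb{R}^n$ with $\sum_ib_i=0$. \citet[Remark~1]{Lee2026} prove that
\[
C_n^\star=\max_{1\leq k,m\leq n-1}\ \frac{8n}{m(n-m)}\ \sup_{t\neq0}\frac{\log\E\, e^{t(H-\E H)}}{t^2},\qquad H=|T\cap[k]|.
\]
Their Proposition~1 gives $C_n^\star\geq n/(n-1)$ for even $n$ and $C_n^\star\geq(n+1)/n$ for odd $n$. They ask for the coefficient of $1/n$ in $C_n^\star$, which their bounds place between $1$ and $3/2$ if it exists. Take $a_i=1$ for $i\leq k$ and $a_i=-1$ otherwise. Then $H-\E H=D/2$, so Proposition~\ref{mgf} gives $C_n^\star\leq n/(n-1)$. Thus the coefficient is $1$, and $C_n^\star=n/(n-1)$ for even $n$.

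\section{Conclusion}\label{concl}
We have derived the mutual information bounds for transductive learning from one identity, which relates a random split of $n$ points to a random split of $n-2$ points. The proof is elementary, and for even $n$ it gives the best constant in the bound on the expected gap. The exact constant for odd $n$ remains to be determined. It would also be useful to have a matrix version of the identity, for the Hessian bounds of \citet{Tang2024}.

\appendix

\section{Lemma}\label{app_lemma}
We use the easy half of the Donsker--Varadhan formula.

\begin{lemma}\label{dv}
For probability measures $Q\ll P$ and bounded measurable $f$, we have $\E_Q[f]\leq\KL(Q\|P)+\log\E_P[e^f]$.
\end{lemma}
\begin{proof}
Let $h=\mathrm{d}Q/\mathrm{d}P$. By Jensen's inequality, $\E_Q[f-\log h]\leq\log\E_Q[e^f/h]\leq\log\E_P[e^f]$.
\end{proof}

\section{Proof of Proposition~\ref{mgf}}\label{app_mgf}
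\begin{proof}
We use induction on $\min(m,u)$. Since $D$ is linear in $a$, the value $M(t)$ is convex in $a$ and is unchanged under $(a,t)\mapsto(-a,-t)$. So we may assume that $a\in\{-1,1\}^n$ and $t\geq0$. We may also assume that both signs occur, as otherwise $D=0$.

\emph{The identity.} Exactly $n(1\pm\mu)/2$ entries equal $\pm1$. Hence there are $n^2(1-\mu^2)/4$ pairs $(i,j)$ with $a_i=1$ and $a_j=-1$, and summing over these pairs gives
\begin{equation}\label{pairs}
D=\frac2n\sum_{(i,j)}\big(\ind\{i\in T\}-\ind\{j\in T\}\big).
\end{equation}
Indeed, $\ind\{k\in T\}$ has coefficient $a_k-\mu$ on both sides.

A given summand takes each of the values $+1$ and $-1$ with probability $\frac{mu}{n(n-1)}=\frac vn$, and is zero otherwise. Conditionally on either nonzero value, $T\setminus\{i,j\}$ is a uniform $(m-1)$-subset of the other $n-2$ indices. Let $D_*$ be its centered sum in that smaller population. The function $M_*(t)=\E[e^{tD_*}]$ is the same for both values and for all pairs. The remaining entries add up to $n\mu$, so when the summand equals $\pm1$ we have
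\[
D=\pm1+D_*+(m-1)\frac{n\mu}{n-2}-m\mu=\pm1+D_*+\rho\mu .
\]
(For $n=2$, the last expression is valid with $D_*=\rho=0$.) Multiplying Eq.~(\ref{pairs}) by $e^{tD}$ and taking expectations gives
\[
M'(t)=\frac2n\cdot\frac{n^2(1-\mu^2)}{4}\cdot\frac vn\,(e^t-e^{-t})\,e^{\rho\mu t}M_*(t),
\]
which is Eq.~(\ref{identity}).

\emph{The estimate.} The factors in Eq.~(\ref{identity}) satisfy
\begin{equation}\label{three}
(1-\mu^2)e^{\rho\mu t}\leq e^{\rho^2t^2/4},\qquad
\sinh t\leq te^{t^2/6},\qquad
M_*(t)\leq e^{(v-1/3-\rho^2/2)t^2/2}.
\end{equation}
The first bound follows from $1-\mu^2\leq e^{-\mu^2}$ and $\rho\mu t-\mu^2\leq\rho^2t^2/4$. The second follows by comparing power series, since $(2k+1)!\geq6^kk!$. The third is immediate if $\min(m,u)=1$, because then $M_*=1$, $v=1$ and $|\rho|\leq1$. Otherwise $n\geq4$, and the induction hypothesis gives $M_*(t)\leq e^{v_*t^2/2}$ with $v_*=(m-1)(u-1)/(n-3)$. This suffices, since $3\leq(n-1)(n-3)\leq(n-2)^2$ and therefore
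\begin{align*}
v-v_*&=\frac{n^2-(m-u)^2}{4(n-1)}-\frac{(n-2)^2-(m-u)^2}{4(n-3)}\\
&=\frac12+\frac{(m-u)^2-1}{2(n-1)(n-3)}\ \geq\ \frac13+\frac{\rho^2}{2}.
\end{align*}
Multiplying the bounds in Eq.~(\ref{three}) gives $M'(t)\leq vte^{vt^2/2}$ for all $t\geq0$. Integrating from $M(0)=1$ gives $M(t)\leq e^{vt^2/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm}}\label{app_thm}
\begin{proof}
Fix $w$ and put $a_i=1-2\ell(w,s_i)/B\in[-1,1]$. Then $\gap(w,Z)=\frac{Bn}{2mu}D$, so Proposition~\ref{mgf} gives, for all $\lambda\in\mathbb{R}$,
\begin{equation}\label{subg}
\E_Z\big[e^{\lambda\gap(w,Z)}\big]\leq e^{\lambda^2\sigma^2/2},\qquad\sigma^2\triangleq\frac{B^2n^2}{4mu(n-1)}.
\end{equation}
Let $G$ be a standard Gaussian variable independent of $Z$. Applying Eq.~(\ref{subg}) with $\lambda=G/(\sqrt2\sigma)$ yields
\begin{equation}\label{square}
\E_Z\big[e^{\gap(w,Z)^2/(4\sigma^2)}\big]=\E_G\E_Z\big[e^{G\gap(w,Z)/(\sqrt2\sigma)}\big]\leq\E_G\big[e^{G^2/4}\big]=\sqrt2 .
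\end{equation}
Average Eqs.~(\ref{subg}) and (\ref{square}) over $w\sim P_W$, and apply Lemma~\ref{dv} with $Q=P_{W,Z}$ and $P=P_WP_Z$. The choices $f=\pm\lambda\gap$ and $f=\gap^2/(4\sigma^2)$ give, respectively,
\begin{align*}
\big|\E_{W,Z}[\gap]\big|&\leq\inf_{\lambda>0}\Big\{\frac{I(W;Z)}{\lambda}+\frac{\lambda\sigma^2}{2}\Big\}=\sqrt{2\sigma^2I(W;Z)},\\
\E_{W,Z}[\gap^2]&\leq4\sigma^2\big(I(W;Z)+\log\sqrt2\big).
\end{align*}
These are Eqs.~(\ref{first}) and (\ref{second}).
\end{proof}

\section{Proof of Proposition~\ref{lower}}
\begin{proof}
Choose labels $a\in\{-1,1\}^n$ with mean $\mu=0$ if $n$ is even and $\mu=1/n$ if $n$ is odd. Let $\mathcal{W}=\{-1,1\}$ and $\ell(w,s_i)=B(1-wa_i)/2$. Then $\gap(w,Z)=wX$ with $X=\frac{Bn}{2mu}D$, where $\E X=0$ and $|X|\leq B$. Eq.~(\ref{identity}) gives $M''(0)=v(1-\mu^2)$, so $\E X^2=\sigma^2(1-\mu^2)$.

For $0<\varepsilon<1/B$, define the algorithm by $\mathbb{P}(W=w\mid Z)=(1+\varepsilon wX)/2$. Then $W$ is uniform, $\E[\gap(W,Z)]=\varepsilon\E X^2$, and
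\[
I(W;Z)=\frac12\sum_{w=\pm1}\E\big[(1+\varepsilon wX)\log(1+\varepsilon wX)\big]=\frac{\varepsilon^2}{2}\E X^2+O(\varepsilon^4).
\]
Hence $(\E[\gap])^2/I(W;Z)\to2\sigma^2(1-\mu^2)$ as $\varepsilon\to0$. Eq.~(\ref{first}) therefore forces $C\geq(1-\mu^2)\,n/(n-1)$, which is the stated bound in both cases.
\end{proof}

\section{Proof of Corollaries~\ref{pac} and~\ref{tail}}
\begin{proof}
By Eq.~(\ref{subg}) and Markov's inequality, $\E_{W\sim P}[e^{\lambda\gap(W,Z)}]\leq e^{\lambda^2\sigma^2/2}/\delta$ with probability at least $1-\delta$. On this event, Lemma~\ref{dv} with $f=\lambda\gap(\cdot,Z)$ gives Corollary~\ref{pac}.

For Corollary~\ref{tail}, put $a_i=2c_i/B-1$ and $x=2m\varepsilon/B$. The event in question is $\{D\geq x\}$. Markov's inequality and Proposition~\ref{mgf} with $t=x/v$ bound its probability by $e^{-x^2/(2v)}$. It remains to substitute $v=m\big(1-\frac{m-1}{n-1}\big)$.
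\end{proof}

\end{document}
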